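# An optimal bound on the sample complexity of consistent PAC-learners under symmetry or distribution-dependent tie-breaking

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $F$ be a class of VC-dimension $d$, and let $D$ be a distribution. We show that if the $D$-preserving symmetries of $F$ carry any member to any other, then every learner that outputs a consistent member of $F$ achieves accuracy $\varepsilon$ and confidence $\delta$ with respect to $D$ using $O(\frac1\varepsilon(d+\log\frac1\delta))$ examples. For arbitrary $F$ and $D$, the same bound holds when ties are broken by a ranking that depends only on $F$, $D$ and the sample size. If consistency is relaxed to allow a few mistakes, both bounds survive an adaptive adversary who corrupts a fraction $\varepsilon/12$ of the examples and adds any number of correctly labeled ones. For general classes, no learner that is ignorant of $D$ has this guarantee.

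*Keywords:* Machine learning; Sample complexity; PAC-learning; VC-dimension; Consistent learners; Symmetry

## 1. Introduction

A PAC learner [21] receives $m$ points drawn independently from a distribution $D$ and labeled by an unknown target $f$ from a known class $F$. With probability $1-\delta$, it must find a hypothesis that disagrees with $f$ on a set of probability at most $\varepsilon$. The simplest strategy is to output any member of $F$ that is consistent with the examples. If $F$ has VC-dimension $d$, this succeeds with

$$O\left(\frac d\varepsilon\log\frac1\varepsilon+\frac1\varepsilon\log\frac1\delta\right)$$

examples [4], and in general the factor $\log\frac1\varepsilon$ is needed.

Long [17] removed this factor for halfspaces through the origin under the uniform distribution on the sphere. His learner searches a cover of $F$ in which no target has many close neighbors, and he obtains that cover from estimates of the volumes of spherical caps. It is natural to ask which feature of that problem is responsible for the improvement, and how far such a simple method can be taken.

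We show that symmetry alone is enough. Suppose that any member of $F$ can be carried to any other by a transformation of the domain that preserves both $F$ and $D$. Then *every* learner that outputs a consistent member of $F$ succeeds with

$$O\left(\frac{d+\log\frac1\delta}{\varepsilon}\right)\tag{1}$$

examples, where the hidden constant is absolute. With the uniform distribution in each case, this applies to

- the rotations of any fixed Borel subset of a sphere,
- the translates of any fixed subset of a finite group,
- the functions obtained from any fixed Boolean function by permuting and negating variables, and
- the neighborhoods of any finite vertex-transitive graph.

As a function of $d$, $\varepsilon$ and $\delta$, the bound (1) is optimal, because halfspaces already require that many examples [16]. Individual symmetric problems may of course be easier.

We also show that, for *every* $F$ and $D$, the greedy construction of a cover can be steered so that it produces a ranking of $F$ for which any consistent hypothesis of least rank achieves (1). The ranking depends on $D$ and on the sample size. It is fixed before any example is seen. We make no claim about computational efficiency.

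More elaborate learners achieve (1) without knowing $D$ [11], but their guarantees can fail when correctly labeled examples are added to the sample [14]. Our learners tolerate any number of such additions, together with adaptive corruption of a fraction $\Omega(\varepsilon)$ of the examples. The best general bound we know of for this setting contains the factor $\log\frac1\varepsilon$. We remove it when $D$ is known, and we check that no learner can remove it in general when $D$ is unknown.

Both results come from one fact: *every class contains an easy target*, against which all consistent learners achieve (1). In a symmetric class, all targets are then easy. In a general class, we can remove neighborhoods of easy targets one after another.

Counting close neighbors cannot prove this fact, since even a symmetric class of VC-dimension one can have arbitrarily many. Instead, we suppose that every target is hard, and we repeatedly step from the current target to a hypothesis that a random sample fails to rule out. Each step tends to lead away from any given nearby function. Haussler's packing bound lets us extend this property to distant functions, at a summable loss of speed. The walk must then drift away forever, which is impossible because all distances are at most 1.

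Section 2 gives definitions and two standard tools. Section 3 states and proves the bounds, and Section 4 compares them with earlier work.

## 2. Preliminaries

### 2.1. Learning

Fix a domain $X$ and a probability distribution $D$ on it. A *hypothesis* is a measurable function from $X$ to $\{0,1\}$. Throughout, $F$ is a nonempty set of hypotheses of VC-dimension at most $d$, where $d\geq1$ is an integer. We write $S=(x_1,\dots,x_m)$ for $m$ independent draws from $D$. The *sample* for a target $f$ is $(x_1,f(x_1)),\dots,(x_m,f(x_m))$.

An *$\eta$-corruption* of the sample is any list obtained from it by

- deleting at most $\eta m$ examples,
- adding at most $\eta m$ incorrectly labeled examples,
- adding any finite number of examples labeled correctly by $f$, and
- reordering.

These choices may depend on $f$, $D$, $S$ and the learning algorithm. The sample itself is a $0$-corruption.

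A *ranking* of $F$ is a function from $F$ to a finite set of integers.

We make the customary assumption that the suprema and events below are measurable (see [4]). It holds if $F$ is countable. After completing the measures, it also holds if $F$ is parametrized in a jointly measurable way by a Borel subset of a Euclidean space.

### 2.2. Distance and symmetry

For hypotheses $f,g$ and a measurable $B\subseteq X$, let

$$\rho^B(f,g)=\Pr_{x\sim D}\big(x\in B,\ f(x)\neq g(x)\big),\qquad \rho_S^B(f,g)=\frac1m\big|\{i: x_i\in B,\ f(x_i)\neq g(x_i)\}\big|.$$

We drop the superscript when $B=X$. Thus $\rho(f,g)$ is the error of $g$ when the target is $f$.

If $B=\{x:f(x)\neq h(x)\}$, then changing $f$ to $g$ brings it closer to $h$ inside $B$ and takes it farther away outside $B$. So

$$\rho(f,h)-\rho(g,h)=2\rho^B(f,g)-\rho(f,g).\tag{2}$$

The pair $(F,D)$ is *symmetric* if, for all $f,f'\in F$, there is a $D$-preserving measurable map $T:X\to X$ with $f'\circ T=f$ and $\{g\circ T:g\in F\}=F$.

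### 2.3. Covers and deviations

An *$s$-cover* of $F$ is a subset of $F$ that has an element within distance $s$ of each member of $F$. Haussler [12] proved that, for any distribution and any $0<s\leq1$, a subset of $F$ with pairwise distances at least $s$ has at most $e(d+1)(2e/s)^d$ elements. We use this in the following form.

**Lemma 1.** *For any distribution and any $0<s\leq 1$, every subset of $F$ with pairwise distances greater than $s$ has at most $(30/s)^d$ elements. In particular, $F$ has an $s$-cover of at most that size.*

The second tool is the usual symmetrization bound, restricted to a part of the domain.

**Lemma 2.** *Let $f\in F$, let $B\subseteq X$ have probability $R$, and let $0<\kappa\leq1$. If*

$$Y=\sup_{g\in F}\big(\rho^B(f,g)-(1+\kappa)\rho_S^B(f,g)\big),$$

*then* $\mathrm E\,e^{\kappa mY/3}\leq\big(e(1+2mR/d)\big)^d$.

**Proof.** Deferred to Appendix A. □

## 3. PAC-learning with symmetry or with a ranking

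Our bounds on sample complexity follow from a one-sided uniform convergence theorem that has no logarithmic factor.

**Theorem 3.** *For each $\gamma\in(0,1]$ there is a constant $c$, depending only on $\gamma$, with the following property. For every $F$ of VC-dimension at most $d$, every $D$ and every $m\geq1$, there is a ranking $r$ of $F$ such that, for each $f\in F$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\rho(f,g)\leq(2+\gamma)\rho_S(f,g)+c\,\frac{d+\ln\frac1\delta}{m}\tag{3}$$

*for all $g\in F$ with $r(g)\leq r(f)$.*

*If $(F,D)$ is symmetric, then $r$ can be taken to be constant, so that (3) holds for all $g\in F$.*

**Corollary 4.** *There is an absolute constant $C$ for which the following holds. Let $\varepsilon,\delta\in(0,1)$, $0\leq\eta\leq\varepsilon/12$ and $m\geq C(d+\ln\frac1\delta)/\varepsilon$. Let $r$ be the ranking of Theorem 3 for $\gamma=1$. For each target $f\in F$, with probability at least $1-\delta$, every $\eta$-corruption of the sample has these properties.*

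*(a) Among the members of $F$ that make at most $\eta m$ mistakes on it, each one of least rank has error at most $\varepsilon$.*

*(b) If $(F,D)$ is symmetric, every member of $F$ that makes at most $\eta m$ mistakes on it has error at most $\varepsilon$.*

The case $\eta=0$ gives the claims about consistent learners.

We will need three lemmas. For a scale $s>0$, write

$$N_s(R)=\big(30(1+R/s)\big)^d.$$

The first lemma says that, to measure progress toward a distant hypothesis $h$, we may replace $h$ by one of a limited number of substitutes that lie close to the path taken.

**Lemma 5.** *Let $f\in F$, let $h$ be any hypothesis, and let $s>0$. There is a set $\mathcal C$ of at most $N_s(\rho(f,h))$ hypotheses such that, for each $g\in F$, some $h'\in\mathcal C$ satisfies*

$$\rho(f,h')-\rho(g,h')\geq\rho(f,h)-\rho(g,h)-2s\tag{4}$$

*and, for every hypothesis $u$,*

$$\rho(u,h')\leq\rho(u,f)+\rho(u,g)+s.\tag{5}$$

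**Proof.** Let $B=\{x:f(x)\neq h(x)\}$ and $R=\rho(f,h)$. For $g\in F$, let $h_g$ be the pointwise majority of $f$, $g$ and $h$. It equals $g$ on $B$ and $f$ elsewhere, so $\rho(h_g,h_{g'})=\rho^B(g,g')$.

If $R\leq s$, take $\mathcal C=\{f\}$. Otherwise, apply Lemma 1 at scale $s/R$ to the distribution $D$ conditioned on $B$, and let $\mathcal C$ consist of the $h_g$ for $g$ in the resulting cover. In both cases $|\mathcal C|\leq N_s(R)$, and every $h_g$ is within distance $s$ of some $h'\in\mathcal C$.

We have $\rho(f,h_g)=\rho^B(f,g)$ and $\rho(g,h_g)=\rho(f,g)-\rho^B(f,g)$. By (2),

$$\rho(f,h_g)-\rho(g,h_g)=\rho(f,h)-\rho(g,h),$$

and (4) follows from the triangle inequality.

At each point, $h_g$ agrees with $f$ or with $g$. Hence $\rho(u,h_g)\leq\rho(u,f)+\rho(u,g)$, which gives (5). □

The next lemma is the heart of the argument. Its condition (ii) says that one step of a random walk tends to recede from any given $h$ at speed $v$, up to an allowance of order $s\log(2+\rho(f,h)/s)$. For distant $h$, that allowance can exceed the whole length of a step, so adding up the inequality over many steps achieves nothing. We show that the allowance has to be paid only once.

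**Lemma 6.** *Let $0<v\leq1$, $K=(60/v)^2$, $s>0$ and $\lambda=d/s$. There is no Markov chain on a nonempty finite set $G\subseteq F$ such that, from every state $f$, the next state $g$ satisfies both of the following:*

*(i) $\rho(f,g)\geq Ks$ with probability 1;*

*(ii) for every hypothesis $h$,*

$$\mathrm E\exp\Big(\lambda\big(v\rho(f,g)+\rho(f,h)-\rho(g,h)\big)\Big)\leq N_s(\rho(f,h)).$$

**Proof.** Suppose that there is such a chain. Write $f_0,f_1,\dots$ for its trajectory, and let

$$L_t=\sum_{j=1}^t\rho(f_{j-1},f_j)$$

be the distance traveled in $t$ steps. Define

$$v_0=v,\qquad v_{k+1}=v_k-\frac{12}{\sqrt{2^{k+1}K}}.$$

The decrements sum to $12/((\sqrt2-1)\sqrt K)<v/2$, so $v_k\geq v/2$ for all $k$.

We claim that, for every $k\geq0$, every starting state $f_0$ and every hypothesis $h$,

$$\mathrm E\exp\Big(\lambda\big(v_kL_{2^k}+\rho(f_0,h)-\rho(f_{2^k},h)\big)\Big)\leq N_s(\rho(f_0,h)).\tag{6}$$

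For $k=0$ this is (ii). Assume it for $k$, let $t=2^k$, and fix $f_0$ and $h$. For any fixed hypothesis $h'$, define

$$W_{h'}=\frac{\exp\Big(\lambda\big(v_kL_{2t}+\rho(f_0,h')-\rho(f_{2t},h')\big)\Big)}{N_s(\rho(f_0,h'))\;N_s(\rho(f_t,h'))}.$$

This is the product of the two factors

$$\frac{e^{\lambda(v_kL_t+\rho(f_0,h')-\rho(f_t,h'))}}{N_s(\rho(f_0,h'))}\qquad\text{and}\qquad\frac{e^{\lambda(v_k(L_{2t}-L_t)+\rho(f_t,h')-\rho(f_{2t},h'))}}{N_s(\rho(f_t,h'))}.$$

By the Markov property and (6), the second factor has expectation at most 1 given the first $t$ steps. The first factor has expectation at most 1 by (6). Therefore $\mathrm E\,W_{h'}\leq1$.

Let $\mathcal C$ be the set given by Lemma 5 for $f_0$ and $h$. It does not depend on the trajectory, so

$$\mathrm E\sum_{h'\in\mathcal C}W_{h'}\leq|\mathcal C|\leq N_s(\rho(f_0,h)).\tag{7}$$

Now consider any trajectory, and let $h'\in\mathcal C$ be the hypothesis that Lemma 5 provides for $g=f_{2t}$. Applying (5) with $u=f_0$ and with $u=f_t$ shows that both $\rho(f_0,h')$ and $\rho(f_t,h')$ are at most $L_{2t}+s$. Together with (4), this gives

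$$W_{h'}\geq\frac{\exp\Big(\lambda\big(v_kL_{2t}+\rho(f_0,h)-\rho(f_{2t},h)\big)\Big)}{e^{2d}\,N_s(L_{2t}+s)^2}.\tag{8}$$

Put $z=L_{2t}/s$, so that $\lambda L_{2t}=dz$. By (i), $z\geq2^{k+1}K\geq1$. The logarithm of the denominator in (8) is

$$d\big(2+2\ln(30(2+z))\big)\leq d(11+2\ln z)\leq12d\sqrt z=\frac{12}{\sqrt z}\,\lambda L_{2t}\leq(v_k-v_{k+1})\lambda L_{2t}.$$

Hence, with probability 1,

$$\exp\Big(\lambda\big(v_{k+1}L_{2t}+\rho(f_0,h)-\rho(f_{2t},h)\big)\Big)\leq\sum_{h'\in\mathcal C}W_{h'}.$$

Taking expectations and using (7) proves (6) for $k+1$.

Finally, take $h=f_0$ in (6). Since $L_{2^k}\geq2^kKs$ and all distances are at most 1,

$$\exp\Big(\lambda\big(\tfrac v2\,2^kKs-1\big)\Big)\leq30^d$$

for every $k$. This fails when $k$ is large. □

We can now show that an easy target exists.

**Lemma 7.** *For each $\gamma\in(0,1]$ there is a constant $c_1$, depending only on $\gamma$, such that for every $F$ of VC-dimension at most $d$, every $D$ and every $m\geq1$, some $f\in F$ has the following property. For each $\delta\in(0,1)$, with probability at least $1-\delta$, all $g\in F$ satisfy*

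$$\rho(f,g)\leq(2+\gamma)\rho_S(f,g)+c_1\frac{d+\ln\frac1\delta}{m}.$$

**Proof.** Set

$$v=\frac{\gamma}{4+2\gamma},\qquad K=\left(\frac{60}v\right)^2,\qquad\lambda=\frac{\gamma m}{24},\qquad s=\frac d\lambda.$$

Then $(1-v)(2+\gamma)=2+\gamma/2$ and $1-v\geq1/2$. Choose $c_1$ so that

$$\frac{\gamma c_1}{48}\geq\max\left\{K+1,\ 3+\ln\frac{48}\gamma\right\}.\tag{9}$$

Suppose that no member of $F$ has the stated property. We will build a chain of the kind that Lemma 6 forbids.

Let $G$ be a finite $s$-cover of $F$, listed in some order. For each $f\in G$, choose a value $\delta_f$ at which the property fails, and put

$$\varepsilon_f=c_1\frac{d+\ln(1/\delta_f)}m.$$

Call $g\in F$ a *violator* for $f$ and $S$ if

$$\rho(f,g)-(2+\gamma)\rho_S(f,g)>\varepsilon_f.$$

The event $A_f$ that a violator exists has probability greater than $\delta_f$.

From state $f$, the chain draws $S$ conditioned on $A_f$. It then moves to the first $g'\in G$ that is within distance $s$ of some violator $g$.

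*Condition (i).* Since $d/m=\gamma s/24$, inequality (9) gives $\varepsilon_f\geq(K+1)s$. Therefore

$$\rho(f,g')\geq\rho(f,g)-s\geq Ks.$$

*Condition (ii).* Fix a hypothesis $h$. Let $B=\{x:f(x)\neq h(x)\}$ and $R=\rho(f,h)$. Let $Y$ be as in Lemma 2, with $\kappa=\gamma/4$. Using the triangle inequality and (2), and then $\rho_S^B\leq\rho_S$, we get

$$\begin{aligned}
v\rho(f,g')+\rho(f,h)-\rho(g',h)
&\leq2s+2\rho^B(f,g)-(1-v)\rho(f,g)\\
&\leq2s+2Y+(2+\gamma/2)\rho_S(f,g)-(1-v)\rho(f,g)\\
&=2s+2Y-(1-v)\big(\rho(f,g)-(2+\gamma)\rho_S(f,g)\big)\\
&\leq2s+2Y-\varepsilon_f/2.
\end{aligned}$$

Since $2\lambda=\kappa m/3$ and $2m/d=48/(\gamma s)$, Lemma 2 gives

$$\mathrm E\big(e^{2\lambda Y}\mid A_f\big)\leq\frac1{\delta_f}\,\mathrm E\,e^{2\lambda Y}\leq\frac1{\delta_f}\left(\frac{48e}\gamma\right)^d\left(1+\frac Rs\right)^d.$$

The expectation in (ii) is therefore at most

$$\exp\left(d\Big(3+\ln\frac{48}\gamma\Big)+\ln\frac1{\delta_f}-\frac{\gamma c_1}{48}\Big(d+\ln\frac1{\delta_f}\Big)\right)\left(1+\frac Rs\right)^d.$$

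By (9), the exponent is not positive, so this is at most $N_s(R)$.

Both conditions hold, which contradicts Lemma 6. □

Say that a target with the property in Lemma 7 is *easy in $F$*.

**Proof of Theorem 3.** Suppose first that $(F,D)$ is symmetric. Let $f'$ be easy in $F$, let $f\in F$, and let $T$ be a map for $f$ and $f'$ as in the definition of symmetry. Write $TS=(Tx_1,\dots,Tx_m)$. For each $g\in F$,

$$\rho(f,g\circ T)=\rho(f',g)\qquad\text{and}\qquad\rho_S(f,g\circ T)=\rho_{TS}(f',g).$$

The functions $g\circ T$ exhaust $F$, and $TS$ has the same distribution as $S$. So $f$ is easy too, and (3) holds for all $g\in F$ whenever $c\geq c_1$.

For general $F$, we build a cover greedily as in [17], but we choose each new center to be an easy target. Let $F_1=F$. While $F_j$ is nonempty, use Lemma 7 to choose $f_j$ that is easy in $F_j$, and set

$$F_{j+1}=\{g\in F_j:\rho(f_j,g)>1/m\}.$$

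The centers $f_j$ have pairwise distances greater than $1/m$, so the process ends by Lemma 1. Give rank $-j$ to the members of $F_j\setminus F_{j+1}$. Thus hypotheses that are removed later are preferred.

Fix a target $f$ of rank $-j$. Then $\rho(f,f_j)\leq1/m$, and the hypotheses of rank at most $r(f)$ are exactly the members of $F_j$.

The variable $m\rho_S(f,f_j)$ is binomial with mean at most 1, so $\mathrm E\,e^{m\rho_S(f,f_j)}\leq e^{e-1}\leq e^2$. By Markov's inequality, with probability at least $1-\delta/2$,

$$\rho_S(f,f_j)\leq\frac{2+\ln\frac2\delta}m.$$

Also with probability at least $1-\delta/2$, all $g\in F_j$ satisfy

$$\rho(f_j,g)\leq(2+\gamma)\rho_S(f_j,g)+c_1\frac{d+\ln\frac2\delta}m.$$

When both events occur, the triangle inequalities for $\rho$ and $\rho_S$ show that all $g\in F_j$ satisfy

$$\rho(f,g)\leq(2+\gamma)\rho_S(f,g)+\frac{7+3\ln\frac2\delta+c_1\big(d+\ln\frac2\delta\big)}m.$$

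This implies (3) with $c=2c_1+10$. □

**Proof of Corollary 4.** Let $C=2c$, where $c$ is the constant of Theorem 3 for $\gamma=1$, and suppose that the event in that theorem occurs. This event concerns only the uncorrupted sample.

Fix any $\eta$-corruption. The target makes at most $\eta m$ mistakes on it, so a hypothesis $g$ as in (a) exists and has $r(g)\leq r(f)$. Hence (3) applies to $g$. In case (b), it applies to every member of $F$.

In both cases, $g$ disagrees with $f$ on at most $\eta m$ of the original examples that were kept, and at most $\eta m$ were deleted. So $\rho_S(f,g)\leq2\eta$, and

$$\rho(f,g)\leq6\eta+\varepsilon/2\leq\varepsilon.\qquad\square$$

Neither the constant 2 in (3) nor the dependence of the ranking on $D$ is an artifact of the proof.

**Proposition 8.**

*(a) Theorem 3 becomes false if $2+\gamma$ is replaced by any constant less than 2, even for symmetric pairs with $d=1$.*

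*(b) For arbitrarily small $\varepsilon$, there is a class of VC-dimension at most 3 for which any learner that is not given $D$ needs $\Omega(\frac1\varepsilon\log\frac1\varepsilon)$ examples to guarantee error at most $\varepsilon$ with probability $2/3$ under $0$-corruptions. This holds even for randomized learners that may output arbitrary hypotheses.*

**Proof.** Deferred to Appendix B. □

## 4. Related work

Learning from a cover under a known distribution goes back to Benedek and Itai [3]. Bshouty, Li and Long [7] extended the argument of [17] to classes of doubling dimension $d$. For arbitrary consistent learners, they obtained a bound with an extra factor $\sqrt{\log(1/\varepsilon)}$ when $d$ also bounds the VC-dimension. Balcan and Long [2] proved (1) for all consistent learners of halfspaces through the origin under isotropic log-concave distributions, so that consequence of our theorem was already known for halfspaces on the sphere.

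Other refinements for consistent learners use Alexander's capacity, the star number or local entropy [9,10,22]. Symmetry does not bound these quantities in terms of $d$. All of them, and the doubling dimension, are unbounded for the singletons of a large finite set under the uniform distribution. Li [15] showed that all consistent learners are rate-optimal when the task is to learn an element of a permutation group from its action. That is a different problem: it is multiclass and distribution-free, and the hypotheses themselves form a group.

Hanneke [11], building on Simon [19], achieved (1) without knowledge of $D$ by taking majority votes. Projecting the vote back to $F$ gives a proper learner when $D$ is known. Thus (1) is not new as a bound for the *best* learner on uncorrupted data. What is new is that it holds for all consistent learners under symmetry, for a fixed ranking in general, and under adaptive corruption.

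When $D$ is unknown, proper learners can require the factor $\log\frac1\varepsilon$ [5]. For intersection-closed classes, preferring the smallest consistent concept removes it [8]. When $D$ is known, Asilis et al. [1] obtain optimal proper learners from a randomized form of regularization. Our rule is deterministic, and its guarantee covers every hypothesis that is ranked no higher than the target.

Our corruptions combine the nasty noise of Bshouty, Eiron and Kushilevitz [6], with a fixed budget, and the monotone adversary of Larsen, Pabbaraju and Shetty [14]. The latter authors showed that correctly labeled additions defeat the known optimal distribution-free learners. Proposition 8(b) is included to make that comparison self-contained, and we claim no priority for it.

Ordering a class by repeatedly removing an easy member is the idea behind recursive teaching [23]. There, a concept is easy if a few *chosen* examples identify it exactly. Moran et al. [18] used Haussler's bound to find such concepts, and Hu et al. [13] showed that every finite class has one that is identified by $O(d^2)$ examples. Lemma 7 is a counterpart for random examples and approximate identification, with linear dependence on $d$.

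## Appendix A. Proof of Lemma 2

We use symmetrization with an offset, as in [22]. Put $\theta=\kappa/3$, and let $x_1',\dots,x_m'$ be an independent copy of $S$. For $g\in F$, let $a_g$ be the indicator function of $\{x\in B:f(x)\neq g(x)\}$. By Jensen's inequality,

$$\mathrm E\,e^{\theta mY}\leq\mathrm E\sup_{g\in F}\prod_{i=1}^m\exp\Big(\theta\big(a_g(x_i')-(1+\kappa)a_g(x_i)\big)\Big).$$

The right side is unchanged if each pair $x_i,x_i'$ is swapped independently with probability $1/2$. Fix the $2m$ points and a function $a_g$, and average the $i$th factor over its swap.

If $a_g$ takes the same value on both points, the average is $1$ or $e^{-\theta\kappa}$. Otherwise it is

$$\frac{e^\theta+e^{-\theta(1+\kappa)}}2=e^{-\theta\kappa/2}\cosh\big(\theta(1+\kappa/2)\big)\leq\exp\left(-\frac{\theta\kappa}2+\frac{9\theta^2}8\right)\leq1.$$

Bounding the supremum by a sum, we see that $\mathrm E\,e^{\theta mY}$ is at most the expected number of patterns that the functions $a_g$ induce on the $2m$ points.

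Let $M$ be the number of these points that lie in $B$. By Sauer's lemma [20], there are at most $\sum_{j\leq d}\binom Mj$ patterns. Since $\mathrm E\binom Mj=\binom{2m}jR^j$,

$$\mathrm E\,e^{\theta mY}\leq\sum_{j=0}^d\frac{(2mR)^j}{j!}\leq\left(1+\frac{2mR}d\right)^d\sum_{j=0}^d\frac{d^j}{j!}\leq\big(e(1+2mR/d)\big)^d.\qquad\square$$

## Appendix B. Proof of Proposition 8

Both parts use a coupon-collecting estimate. Draw $m\leq\frac12n\ln n$ points uniformly from an $n$-element set, and fix a subset of at least $n/3$ elements. The expected number of its elements that are missed is at least $\frac n3(1-\frac1n)^m$, which tends to infinity with $n$. The events that different elements are missed are negatively correlated. By Chebyshev's inequality, some element of the subset is missed with probability $1-o(1)$.

(a) Let $F$ consist of the singletons of $\{1,\dots,n\}$, let $D$ be uniform, and let $m=\lfloor\frac12n\ln n\rfloor$. This pair is symmetric, with $d=1$. Given any ranking, let $f$ have the highest rank.

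With probability $1-o(1)$, the point of $f$ has empirical frequency $(1+o(1))/n$ and some other point is missed. The singleton $g$ of the missed point has

$$\rho(f,g)=\frac2n,\qquad\rho_S(f,g)=\frac{1+o(1)}n.$$

Since $1/m=o(1/n)$, no coefficient below 2 is possible in (3) at $\delta=1/2$.

(b) Let $X=\{1,\dots,n\}^2$. The class consists of the functions $f_1,\dots,f_n,g_1,\dots,g_n$, where

$$f_i(a,b)=1\iff a\neq i,\qquad g_j(a,b)=1\iff b=j.$$

Each of the two families induces at most five patterns on four points, so the VC-dimension is at most 3. Pair the target $f_i$ with the uniform distribution on row $i$, and the target $g_j$ with the uniform distribution on column $j$.

On the union of row $i$ and column $j$, the functions $f_i$ and $g_j$ disagree only at $(i,j)$. Let $S_{ij}$ be a fixed list containing $m$ copies of each of the other $2n-2$ points of this union, with their common labels. For either target, a sample that misses $(i,j)$ has $S_{ij}$ as a $0$-corruption.

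On input $S_{ij}$, the learner misclassifies $(i,j)$ with probability at least $1/2$ for one of the two targets. Charge the point $(i,j)$ to that target. There are $n^2$ points and $2n$ targets, so some target is charged with at least $n/2$ points.

If $m\leq\frac12n\ln n$, then with probability $1-o(1)$ a sample for that target misses a charged point $(i,j)$, and the adversary presents $S_{ij}$. The learner then has error at least $1/n$ with probability at least $1/2-o(1)$. Taking $\varepsilon=1/(2n)$ proves the claim. □
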